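# The Optimal Bias–Variance Trade-off for Experiments Under Budget Constraints in Online Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

An A/B test between two allocations on a two-sided platform must keep every buyer within budget. Guo et al. (WWW 2023) draw items independently and then throttle. They prove an average bias of $O(m_*^{-1/3})$, where $m_*$ is the smallest number of assignments that the two allocations together make to a buyer. We determine the optimal rate under the same hypotheses and for the same estimator.

For every $\varepsilon\in(0,1]$, we give a polynomial-time design that never overspends and has average bias $O(1/(m_*\sqrt\varepsilon))$. Under this design, every linear statistic has at most $1+\varepsilon$ times the variance it would have with independent items. A matching lower bound holds for $2/m_*\le\varepsilon\le1$. The design also gives an exactly unbiased estimator with explicit weights, and it has an online version that loses a logarithmic term.

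## 1 Introduction

Online platforms choose between algorithms by A/B testing. In its usual form, the test sends each unit to the old or the new algorithm by an independent coin flip. Known assignment probabilities make the estimate unbiased, and independence keeps its variance small.

Budgets put these two properties in conflict. Suppose that two advertisers can each afford $k$ of $2k$ user views, and that the two algorithms disagree on every view. Independent coins overspend one budget by about $\sqrt k$ views, and discarding those views biases the estimate. A single coin for the whole platform respects both budgets, but it provides only one randomized comparison.

Guo, Yuan, Zhang, Kong, Zhu and Cai [11] formalized this problem and analyzed the first option. Their main theorem bounds the average bias by $O(m_*^{-1/3})$, where $m_*$ (their $m_k$) is the smallest number of assignments that the two allocations together make to a buyer.

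In this paper, we ask how much dependence between items is needed to remove a given amount of bias. We measure dependence by the *design effect*, the largest factor by which it increases the variance of a linear statistic. To obtain design effect $1+\varepsilon$, it suffices to give up the cost of $O(1/\sqrt\varepsilon)$ items per buyer, however large the platform is. In the worst case this is also necessary.

Our contributions are as follows.

- We give a design with design effect at most $1+\varepsilon$ and average bias $O(1/(m_*\sqrt\varepsilon))$ (Theorem 4.2). For fixed $\varepsilon$, this raises the exponent in [11] from $1/3$ to $1$. A new sampler is needed, because throttling independent draws cannot pass the exponent $1/2$.
- We prove that the dependence on both $m_*$ and $\varepsilon$ is optimal (Theorem 4.3).
- If every buyer can afford $k$ items, we obtain an unbiased estimator whose variance is at most $1+O(k^{-2/3})$ times the objective minimized in [11]. The exponent is optimal among designs with design effect at most 2 (Section 4.2).
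- We give an online design for any fixed arrival order of the $m$ items. It has design effect at most $1+\varepsilon$ and average bias $O((\varepsilon^{-1/2}+\log m)/m_*)$ (Theorem 5.2).

## 2 Related Work

**Experiments with budgets.** Our model and estimators are those of [11]. Basse et al. [6] study the effect of budgets on auction experiments, and Liu et al. [13] split each budget between the two arms. Yamin et al. [22] use swap rounding to meet a single constraint on the number of treated units. Wang [21] compares two matchings by randomizing along alternating paths and cycles. Here many buyers share the items, and each has a budget with arbitrary costs.

**Dependent rounding.** A loss of order $k^{-1/2}$ for independent requests and capacity $k$ is familiar from, for example, Alaei [2]. Known rounding methods already do better in some respects.

- The rounding of Shmoys and Tardos [19], in randomized form (see also [10]), preserves marginals and exceeds each fractional load by at most one item. After shrinking the marginals, it gives bias $O(1/m_*)$, but it does not bound the design effect.
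- Bansal [4] combines a load error of $O(1)$ items with concentration up to a constant factor.
- The Gram–Schmidt walk design of Harshaw et al. [12] has variance factor $1+\varepsilon$ and imbalance on the scale $1/\sqrt\varepsilon$. That guarantee is a tail bound, whereas a budget must hold in every draw and for all buyers at once.

We therefore claim no novelty for the rate $1/m_*$ taken alone. What is new, to our knowledge, is the optimal trade-off. It combines the factor $1+\varepsilon$, arbitrary assignment marginals and a sure load error of $O(1/\sqrt\varepsilon)$, and it comes with a matching lower bound.

**Online rounding and discrepancy.** Naor et al. [18] study online rounding of $b$-matchings. Ekbatani et al. [8] round online with loss $O(\sqrt{\log k/k})$ for inventories of size $k$. Liu, Sah and Sawhney [14] sign vectors with a stationary walk and rerun it on the vectors left unsigned. Our walk is a variant of the Metropolis walk with squared-cosine density of Smirnov and Vershynin [20]. Related walks appear in [1, 3], and Ercan [9] studies convex-order and covariance bounds for random signings.

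We bound the covariance of our signs with the forward–backward martingale method [16, 17]. We also use the digit-by-digit rounding of Lovász, Spencer and Vesztergombi [15], and a finishing step adapted from [4, 5, 7]. All the forms we need are proved in Appendix A.

## 3 Model

There are $m$ items and $n$ buyers. Giving item $i$ to buyer $j$ produces an unknown utility $u_{ij}\in\mathbb R$ at a known cost $c_{ij}\in[0,h_j]$, where $h_j>0$. Buyer $j$ has budget $b_j>0$, and we put $k_j=b_j/h_j$. We may always enlarge $h_j$. Utilities are fixed except in Section 5.1; random utilities are handled by conditioning.

### 3.1 Allocation Matrix and Objective

An *allocation* is a matrix $\mathbf W\in\{0,1\}^{m\times n}$ whose rows $\mathbf w_i$ have sums at most 1. It is *budget-satisfying* if $\sum_i c_{ij}w_{ij}\le b_j$ for all $j$.

We compare two budget-satisfying allocations $\mathbf W^1$ and $\mathbf W^0$. With $d_{ij}=w^1_{ij}-w^0_{ij}$, the total treatment effect is
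$$\tau=\sum_j\tau_j,\qquad \tau_j=\sum_i d_{ij}u_{ij}.$$
Let $m_j=\sum_i(w^1_{ij}+w^0_{ij})$ and $m_*=\min_j m_j$. Then $nm_*\le 2m$.

### 3.2 Experimental Design

A *design* is the law of a random allocation $\mathbf W$, drawn without seeing the utilities. Its marginals are $p_{ij}=\mathbb E w_{ij}$. It is budget-satisfying if all its outcomes are.

An *experiment matrix* is a matrix $\mathbf X\in[0,1]^{m\times n}$ with row sums at most 1. It is *expected budget-satisfying* if $\sum_i c_{ij}x_{ij}\le b_j$ for all $j$.

A *throttling design* draws the rows independently with marginals $\mathbf X$ and then deletes assignments, by any rule, until all budgets hold. In *random throttling*, the items are put in uniformly random order, and each buyer keeps the longest affordable initial segment of the items drawn for that buyer.

**Definition 3.1 (Design effect).** A design has design effect at most $\lambda$ if, for every real matrix $\mathbf A$ with rows $\mathbf a_i$,
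$$\operatorname{Var}\Big(\sum_i\langle \mathbf a_i,\mathbf w_i\rangle\Big)\le\lambda\sum_i\operatorname{Var}\langle \mathbf a_i,\mathbf w_i\rangle .$$

The sum on the right is the variance under independent items with the same marginals.

**Example 3.2 (Two buyers).** Take $2k$ items, unit costs and $b_1=b_2=k$. Let $\mathbf W^1$ give $k$ items to each buyer, let $\mathbf W^0$ give every item to the other buyer, and let $x_{ij}=1/2$. Choosing $\mathbf W^1$ or $\mathbf W^0$ by one fair coin is budget-satisfying and has marginals $\mathbf X$. However, $\mathbf A=\mathbf W^1$ shows that its design effect is at least $2k$.

Our design rounds an experiment matrix one binary digit at a time.

**Definition 3.3 (Rounding one level).** Let $\ell\ge1$, and let $\mathbf Y^\ell$ be an experiment matrix with entries in $2^{-\ell}\mathbb Z$. In each row, split the odd multiples of $2^{-\ell}$ into pairs and at most one singleton. Call these *groups*, and index them by $t$, row by row.

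For a pair, let $\mathbf G_t$ have entries $+1$ and $-1$ at its two positions and zeros elsewhere. For a singleton, let $\mathbf G_t$ have the single entry $+1$. Define $v_t\in\mathbb R^n$ by $v_{tj}=\sum_i(\mathbf G_t)_{ij}c_{ij}/h_j$. Given signs $\sigma_t\in\{\pm1\}$, put
$$\boldsymbol\Delta^\ell=2^{-\ell}\sum_t\sigma_t\mathbf G_t,\qquad \mathbf Y^{\ell-1}=\mathbf Y^\ell+\boldsymbol\Delta^\ell .$$

The new entries are nonnegative multiples of $2^{-\ell+1}$. A row sum changes only if the row has a singleton. In that case the old sum is an odd multiple of $2^{-\ell}$, so it is at most $1-2^{-\ell}$. Hence $\mathbf Y^{\ell-1}$ is an experiment matrix, and $\mathbf Y^0$ is an allocation. At level $\ell$, the spending of buyer $j$ changes by
$$2^{-\ell}h_j\sum_t\sigma_tv_{tj}.\tag{1}$$

The vectors $v_t$ lie in $[-1,1]^n$ and have at most two nonzero entries. They come in consecutive *blocks*, one per row, and the vectors in a block have disjoint supports. We call any such sequence *admissible*. The following walk chooses the signs.

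**Definition 3.4 (Confined walk).** Let $D\ge6$. Let $f$ be the probability density equal to $D^{-1}\cos^2(\pi s/2D)$ on $(-D,D)$ and zero elsewhere. Put
$$\omega(z)=\int\min\{f(s),f(s+z)\}\,ds=1-\int_{-|z|/2}^{|z|/2}f(s)\,ds .$$
The initial state $s_0\in\mathbb R^n$ has independent coordinates with density $f$. In state $s$, on input $v$, the walk outputs $\sigma=\pm1$ with probabilities
$$\theta_\pm(s)=\frac16\prod_{j:\,v_j\ne0}\frac{\min\{1,\ f(s_j\pm v_j)/f(s_j)\}}{\omega(v_j)},$$
and outputs $\sigma=0$ otherwise. It then moves to $s+\sigma v$.

For admissible inputs, $\omega(v_j)\ge1-1/D\ge5/6$, so $\theta_\pm\le1/4$.

**Definition 3.5 (Cascade).** An $(\varepsilon,R)$-cascade consists of independent confined walks with widths
$$D_r=6+10\varepsilon^{-1/2}(7/8)^r,\qquad r=0,\dots,R-1 .$$
Each input is offered to the walks in this order until one returns a nonzero sign, which is the output. If none does, the output is 0.

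### 3.3 Estimator

Assume that $x_{ij}>0$ whenever $d_{ij}\ne0$. Sums with denominator $x_{ij}$ or $p_{ij}$ run over the pairs with $d_{ij}\neq0$. The estimator analyzed in [11] and the Horvitz–Thompson estimator are, respectively,
$$\hat\tau=\sum_{i,j}\frac{d_{ij}u_{ij}w_{ij}}{x_{ij}},\qquad \bar\tau=\sum_{i,j}\frac{d_{ij}u_{ij}w_{ij}}{p_{ij}} .$$
Statements about $\bar\tau$ concern designs for which its denominators are positive. It is then unbiased.

The bias of $\hat\tau$ is $\sum d_{ij}u_{ij}(p_{ij}/x_{ij}-1)$. Let $B$ be its largest absolute value over utilities in $[0,1]$. Taking $u$ to be the indicator of the positive coefficients, or of the negative ones, gives
$$B\ge\Gamma:=\frac12\sum_{i,j}\Big|\frac{p_{ij}}{x_{ij}}-1\Big| .\tag{2}$$

An instance is *regular* if it meets the hypotheses of the main theorem of [11]:

- $\mathbf X$ is expected budget-satisfying;
- $0<l\le c_{ij}\le h$;
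- $x_{ij}\ge x_0>0$ whenever $w^1_{ij}+w^0_{ij}>0$;
- $|u_{ij}|\le\bar u$, a bound that is implicit in [11].

For a regular instance, with $h_j=h$,
$$k_j\ge\frac{lx_0m_j}{2h},\qquad |\tau_j|\le\bar u m_j\le\kappa k_j,\qquad\text{where }\kappa=\frac{2\bar uh}{lx_0}.\tag{3}$$
Rates in $m_*$ treat $l,h,x_0,\bar u$ as constants.

## 4 Analysis of Bias and Variance

This section states the guarantees. Proofs that are not given here are in Appendix A.

### 4.1 Bias

As a baseline, we first determine what throttling can achieve.

**Proposition 4.1.** If $\mathbf X$ is expected budget-satisfying, random throttling satisfies
$$\Big(1-\frac1{k_j}-\frac{\pi}{2\sqrt{k_j}}\Big)x_{ij}\le p_{ij}\le x_{ij}.$$
Its average bias on regular instances is therefore $O(m_*^{-1/2})$. In Example 3.2, every throttling design has $B/m\ge1/(4\sqrt k)$.

To do better, we reserve a small part of each budget and keep the rounding error inside that reserve. A confined walk of width $D$ has error at most $2D$ and adds only $O(D^{-2})$ to the variance factor. Later walks in a cascade see geometrically fewer inputs, so they can be narrower. This leads to our main theorem.

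**Theorem 4.2.** Let $\mathbf X$ be expected budget-satisfying, let $0<\varepsilon\le1$, and put
$$\delta_j=\min\Big\{1,\ \frac{256}{k_j\sqrt\varepsilon}\Big\}.$$
There is a budget-satisfying design with design effect at most $1+\varepsilon$ and marginals exactly
$$p_{ij}=(1-\delta_j)x_{ij}.$$
It can be sampled in polynomial time. Its bias is $\mathbb E\hat\tau-\tau=-\sum_j\delta_j\tau_j$, and on regular instances
$$\frac1m\,|\mathbb E\hat\tau-\tau|\le\frac{256\,\kappa}{\sqrt\varepsilon}\cdot\frac nm\le\frac{512\,\kappa}{m_*\sqrt\varepsilon}.$$

Running times count operations on real numbers, including draws from $f$. The guarantees on the marginals and the design effect need no lower bound on costs or probabilities. For fixed $\varepsilon$, the average bias on regular instances vanishes whenever $m/n\to\infty$, even if some buyers stay small.

Neither $m_*$ nor $\varepsilon$ can enter the bound with a better exponent.

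**Theorem 4.3.** Let $k\ge1$ be an integer. Each of the following holds on some regular instance with $l=h=1$, $x_0=1/2$ and $m_*=2k$.

(a) Every budget-satisfying design has $B/m\ge 1/(3m_*)$.

(b) For a given $\varepsilon\in[1/k,1]$, every budget-satisfying design with design effect at most $1+\varepsilon$ has $B/m\ge1/(40\,m_*\sqrt\varepsilon)$.

The instances can have arbitrarily many buyers.

### 4.2 Variance

Put $F(\mathbf X)=\sum_{i,j}d_{ij}^2u_{ij}^2/x_{ij}$. Its expectation over the utilities is at most the objective minimized in [11], and it is $O(m)$ on regular instances. The mean squared error bound in [11] adds the squared expected total utilities of the two allocations, which are typically of order $m^2$. The next bound has no such terms.

**Proposition 4.4.** Let $\mathbf X$ be expected budget-satisfying. Suppose that $k_j\ge k>256$ for all $j$, and put $\delta=(256/k)^{2/3}$. There is a budget-satisfying design with design effect at most $1+\delta$ and marginals $(1-\delta)\mathbf X$ such that, for all utilities,
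$$\mathbb E\hat\tau=(1-\delta)\tau,\qquad \operatorname{Var}\hat\tau\le F(\mathbf X),$$
$$\mathbb E\bar\tau=\tau,\qquad \operatorname{Var}\bar\tau\le\frac{1+\delta}{1-\delta}\,F(\mathbf X).$$

*Proof.* Apply Theorem 4.2 with $h_j=b_j/k$ and $\varepsilon=\delta$. Then every $\delta_j$ equals $\delta$. Bounding the variance of each item by its second moment gives $\operatorname{Var}\hat\tau\le(1+\delta)(1-\delta)F(\mathbf X)$. Finally, $\bar\tau=\hat\tau/(1-\delta)$. ∎

The marginals are explicit, so $\bar\tau$ can be computed without simulation. The following lower bounds complement this result.

**Proposition 4.5.** Let $k\ge8$ be an integer. Say that a design has *excess at most* $\gamma\ge0$ if $\operatorname{Var}\bar\tau\le(1+\gamma)F(\mathbf X)$ for all real utilities.

(a) In Example 3.2, a throttling design requires $\gamma\ge k^{-1/2}/4$.

(b) On some instance with unit costs, all budgets equal to $k$, and $\mathbf X=(\mathbf W^0+\mathbf W^1)/2$, a budget-satisfying design with design effect at most 2 requires $\gamma>k^{-2/3}/500$.

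## 5 Optimization

We now choose $\mathbf X$ in the offline setting, and then adapt the sampler to items that arrive one at a time.

### 5.1 Offline Setting

Suppose that the utilities are random, with any joint law satisfying $\mathbb Eu_{ij}^2\le\nu_{ij}^2$ for known $\nu_{ij}>0$. The *risk* of a design is the supremum of $\mathbb E(\bar\tau-\tau)^2$ over these laws.

Let $\mathbf X^*$ minimize
$$\Phi(\mathbf X)=\sum_{i,j}\frac{d_{ij}^2\nu_{ij}^2}{x_{ij}}$$
over expected budget-satisfying experiment matrices. This is the convex program of [11], without the terms on which the two allocations agree. With our sampler, its solution is nearly minimax among all designs.

**Proposition 5.1.** In the setting of Proposition 4.4, the design built from $\mathbf X^*$ has risk within $\frac{2\delta}{1-\delta}\Phi(\mathbf X^*)$ of the infimum over all budget-satisfying designs.

*Proof.* Put $K=\sum_i(\sum_jd_{ij}\nu_{ij})^2$. Take any budget-satisfying design, with marginal matrix $\mathbf P$. Let $u_{ij}=\xi_i\nu_{ij}$, where the $\xi_i$ are independent fair signs. Cross terms between items vanish, so the risk is at least $\Phi(\mathbf P)-K$. This is at least $\Phi(\mathbf X^*)-K$, because $\mathbf P$ is expected budget-satisfying.

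For fixed utilities, the variances of the items' contributions to $\bar\tau$ sum to
$$\sum_{i,j}d_{ij}^2u_{ij}^2\Big(\frac1{p_{ij}}-1\Big)-2\sum_i\sum_{j<j'}d_{ij}d_{ij'}u_{ij}u_{ij'} .$$
We have $d_{ij}d_{ij'}\le0$ and $\mathbb Eu_{ij}u_{ij'}\le\nu_{ij}\nu_{ij'}$, so this sum has expectation at most $\Phi(\mathbf P)-K$. Our design therefore has risk at most
$$(1+\delta)\Big(\frac{\Phi(\mathbf X^*)}{1-\delta}-K\Big)\le\Phi(\mathbf X^*)-K+\frac{2\delta}{1-\delta}\Phi(\mathbf X^*).\qquad∎$$

### 5.2 Online Setting

Now the instance and the arrival order are fixed in advance, but the platform initially knows only $m$ and the numbers $b_j,h_j$. When item $i$ arrives, its costs and its row of $\mathbf X$ are revealed, and it must be allocated or discarded at once. For example, $\mathbf X$ may be $(\mathbf W^0+\mathbf W^1)/2$.

By enlarging $h_j$, we assume that $k_j\le m$. This preserves (3), since $m_j\le2m$. For $0<\varepsilon\le1$, put
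$$\delta_j=\min\Big\{1,\frac{480\varepsilon^{-1/2}+60\ln m}{k_j}\Big\},\qquad \eta=\frac{\varepsilon}{40m},\qquad R_\ell=\Big\lceil\log_{3/2}\frac{4^\ell}{\eta^2}\Big\rceil .$$

**Algorithm 1 (Online design).** Keep an independent $(\varepsilon,R_\ell)$-cascade for each level $\ell\ge1$, created when first needed. For each arriving item $i$:

1. If $\delta_j=1$, set $y_{ij}=0$. Otherwise choose, by a fixed rule, a dyadic rational $y_{ij}$ between $(1-\delta_j+1/k_j)x_{ij}$ and $(1-\delta_j+2/k_j)x_{ij}$.
2. Round the row from its finest level down to level 1, as in Definition 3.3. Take the signs at each level from that level's cascade. If a group at level $\ell$ receives 0, lower each of its entries by $2^{-\ell}$.
3. Let $\mathbf w'_i$ be the result, and let $p'_{ij}=\mathbb Ew'_{ij}$. If $w'_{ij}=1$, give the item to buyer $j$ with probability $(1-\delta_j)x_{ij}/p'_{ij}$.

**Theorem 5.2.** If $\mathbf X$ is expected budget-satisfying, Algorithm 1 is well defined and runs in polynomial time. It is budget-satisfying, has marginals $(1-\delta_j)x_{ij}$, and has design effect at most $1+\varepsilon$. On regular instances,
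$$\frac1m\,|\mathbb E\hat\tau-\tau|\le\frac{2\kappa\,(480\varepsilon^{-1/2}+60\ln m)}{m_*}.$$

## 6 Conclusions

In the model of Guo et al., the best worst-case average bias at design effect $1+\varepsilon$ is $\Theta(1/(m_*\sqrt\varepsilon))$ for $2/m_*\le\varepsilon\le1$. The design that attains this rate has explicit marginals. When budgets are large, reweighting therefore removes the remaining bias.

These results are theoretical, and we report no experiments. The constants are not optimized, so the bound of Proposition 4.1 is the better one for moderate budgets. We leave open whether the online logarithm is necessary, and whether Proposition 4.5(b) holds without its restriction on the design effect.

## References

[1] I. Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.

[2] S. Alaei. Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers. *SIAM J. Comput.*, 2014.

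[3] D. J. Altschuler and K. Tikhomirov. Online Beck–Fiala down to logarithmic sparsity. arXiv:2607.14238, 2026.

[4] N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.

[5] N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. *STOC*, 2017.

[6] G. Basse, H. Azari Soufiani and D. Lambert. Randomization and the pernicious effects of limited budgets on auction experiments. *AISTATS*, 2016.

[7] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.

[8] F. Ekbatani, Y. Feng and R. Niazadeh. Online resource allocation with cancellations. arXiv:2210.11570.

[9] E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.

[10] R. Gandhi, S. Khuller, S. Parthasarathy and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM*, 2006.

[11] Y. Guo, Y. Yuan, J. Zhang, Y. Kong, Z. Zhu and Z. Cai. Near-optimal experimental design under the budget constraint in online platforms. *WWW*, 2023. arXiv:2302.05005.

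[12] C. Harshaw, F. Sävje, D. Spielman and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.*, 2024.

[13] M. Liu, J. Mao and K. Kang. Trustworthy online marketplace experimentation with budget-split design. arXiv:2012.08724.

[14] Y. P. Liu, A. Sah and M. Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.

[15] L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.

[16] T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.

[17] A. Naor, Y. Peres, O. Schramm and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.

[18] J. Naor, A. Srinivasan and D. Wajc. Online dependent rounding schemes for bipartite matchings, with applications. arXiv:2301.08680.

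[19] D. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Programming*, 1993.

[20] G. Smirnov and R. Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026.

[21] C. Wang. Experimental design for matching. arXiv:2601.21036, 2026.

[22] K. Yamin, E. Kennedy and B. Wilder. Dependent randomized rounding for budget constrained experimental design. *UAI*, 2025. arXiv:2506.12677.

## A Omitted Proofs

We write $|\alpha|$ for the Euclidean norm of a vector and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

### A.1 Proof of Proposition 4.1

Generate the order from independent uniform times in $[0,1]$. Condition on item $i$ being drawn for buyer $j$ and having time $t$. Let $S$ be the cost, in units of $h_j$, of the earlier items drawn for $j$. It is a sum of independent variables in $[0,1]$, so $\operatorname{Var}S\le\mathbb ES\le tk_j$.

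Item $i$ is deleted only if $S-\mathbb ES>z$, where $z=(1-t)k_j-1$. For $z>0$, Cantelli's inequality bounds the probability of this event by $k_j/(k_j+z^2)$. Integrating over $t$, the deletion probability is at most
$$\frac1{k_j}+\frac1{k_j}\int_0^\infty\frac{k_j}{k_j+z^2}\,dz=\frac1{k_j}+\frac\pi{2\sqrt{k_j}} .$$
The bias bound follows from (3) and $\sum|d_{ij}u_{ij}|\le2\bar um$.

In Example 3.2, at least $|\mathrm{Bin}(2k,1/2)-k|$ assignments must be deleted. This variable has mean $k\binom{2k}k4^{-k}\ge\sqrt k/2$. The expected number of deletions equals $\Gamma$, and $m=2k$. Now apply (2). ∎

### A.2 Proof of Theorem 4.2

We need four lemmas.

**Lemma A.1.** On a fixed admissible sequence, the confined walk of width $D$ has the following properties.

(a) $\|\sum_t\sigma_tv_t\|_\infty\le2D$ always.

(b) $\Pr(\sigma_t=1)=\Pr(\sigma_t=-1)=1/6$, and the outputs within a block are independent.

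(c) $\mathbb E\langle\alpha,\sigma\rangle^2\le(1/3+5/D^2)|\alpha|^2$ for all $\alpha$.

*Proof.* The state never leaves $(-D,D)^n$, which gives (a).

Let $\rho(s)=\prod_jf(s_j)$. For an input $v$, the definition of $\theta_\pm$ gives
$$\rho(s)\theta_+(s)=\rho(s+v)\theta_-(s+v),\qquad\int\rho\,\theta_\pm=\frac16 .$$
By induction, every state $s_t$ has density $\rho$, and
$$(s_{t-1},\sigma_t,s_t)\ \text{ has the same law as }\ (s_t,-\sigma_t,s_{t-1}).\tag{4}$$
The steps of one block read and change disjoint sets of coordinates. These coordinates are independent at the start of the block. This proves (b).

For (c), fix $t$ and write $v=v_t$. Put
$$\beta(s)=\mathbb E[\sigma_t\mid s_{t-1}=s]=\theta_+(s)-\theta_-(s).$$

*The drift is small.* Let $\psi=\sqrt f$. It is absolutely continuous on $\mathbb R$, with $\int(\psi')^2=\pi^2/(4D^2)$. For $|z|<D$, put $r_j^\pm(z)=(1-f(z\pm v_j)/f(z))_+$. Since $(1-a^2)_+\le2(1-a)_+$ for $a\ge0$,
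$$\begin{aligned}\int f\,(r_j^+-r_j^-)^2&\le4\int(\psi(z)-\psi(z+v_j))_+^2\,dz+4\int(\psi(z)-\psi(z-v_j))_+^2\,dz\\&=4\int(\psi(z)-\psi(z+v_j))^2\,dz\ \le\ 4v_j^2\int(\psi')^2\ \le\ \frac{\pi^2}{D^2}.\end{aligned}$$
Moreover, $|\beta(s)|\le\frac14\sum_j|r_j^+(s_j)-r_j^-(s_j)|$, and this sum has at most two nonzero terms. Hence $\|\beta\|_{L^2(\rho)}\le\pi/(2D)$.

*Two martingales.* Let $T$ be the transition operator of step $t$ on $L^2(\rho)$. Since $\theta_++\theta_-\le1/2$, we have $T=(I+T')/2$, where $T'$ is the reversible Markov operator with move probabilities $2\theta_\pm$. Thus $T$ is self-adjoint and positive semidefinite. In particular, $g=(I+T)^{-1}\beta$ has norm at most that of $\beta$.

Put
$$\gamma_t=g(s_{t-1})+g(s_t),\qquad M_t=\sigma_t-\gamma_t,\qquad M_t^*=\sigma_t+\gamma_t .$$
Then $\mathbb E[M_t\mid s_{t-1}]=(\beta-g-Tg)(s_{t-1})=0$. By (4), also $\mathbb E[M_t^*\mid s_t]=0$.

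By the Markov property, the $M_t$ are martingale differences in forward time, and the $M_t^*$ are martingale differences in reversed time. Each of the two families is therefore orthogonal.

The symmetry (4) also gives $\mathbb E\sigma_t\gamma_t=0$. Furthermore,
$$\mathbb E\gamma_t^2=2\langle g,(I+T)g\rangle=2\langle g,\beta\rangle\le\frac{\pi^2}{2D^2}\le\frac5{D^2}.$$
So $M_t$ and $M_t^*$ both have second moment at most $1/3+5/D^2$. Since $\sigma_t=(M_t+M_t^*)/2$, the triangle inequality in $L^2$ gives (c). ∎

**Lemma A.2.** Put $q=(2/3)^R$. On a fixed admissible sequence, the $(\varepsilon,R)$-cascade has the following properties.

(a) $\|\sum_t\sigma_tv_t\|_\infty\le12R+160\varepsilon^{-1/2}$ always.

(b) $\Pr(\sigma_t=1)=\Pr(\sigma_t=-1)=(1-q)/2$, and the outputs within a block are uncorrelated.

(c) $\mathbb E\langle\alpha,\sigma\rangle^2\le(1-q+0.4\varepsilon)|\alpha|^2$ for all $\alpha$.

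*Proof.* Let $\sigma^r$ be the output of walk $r$, extended by zero to the inputs it does not see. Then $\sigma=\sum_r\sigma^r$. Conditionally on the earlier walks, the input to walk $r$ is a fixed admissible sequence, so Lemma A.1 applies. Summing the bounds $2D_r$ gives (a).

Each $\sigma^r$ has conditional mean zero, so cross moments between different walks vanish. An input reaches walk $r$ with probability exactly $(2/3)^r$. Together with Lemma A.1(b), these facts give (b). They also give
$$\mathbb E\langle\alpha,\sigma\rangle^2\le|\alpha|^2\sum_{r<R}\Big(\frac23\Big)^r\Big(\frac13+\frac5{D_r^2}\Big)\le|\alpha|^2\Big(1-q+\frac\varepsilon{20}\sum_{r\ge0}\Big(\frac{128}{147}\Big)^r\Big).$$
The last series equals $147/19<8$, which proves (c). ∎

The next lemma signs the few inputs that remain. It is a second-moment version of the rounding in [4, 5].

**Lemma A.3.** For an admissible sequence $v_1,\dots,v_N$, one can sample $\zeta\in\{\pm1\}^N$ in polynomial time so that $\mathbb E\zeta=0$, $\mathbb E\zeta\zeta^\top\preceq3I$, and always $\|\sum_t\zeta_tv_t\|_\infty\le8$.

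*Proof.* We run a martingale $z\in[-1,1]^N$ starting from 0. Call $t$ *alive* if $|z_t|<1$, and let $N'\ge1$ be the number of alive indices. Call $j$ *protected* if $v_{tj}\ne0$ for at least five alive $t$.

Let $V$ be the space of vectors $\xi$ on the alive indices such that $\sum_t\xi_tv_{tj}=0$ for all protected $j$. At most $2N'/5$ indices $j$ are protected, so $\dim V>N'/2$.

We claim that some $M\succeq0$ of trace one, with range in $V$, satisfies $M\preceq2\operatorname{diag}M$. Apply the minimax theorem to
$$\langle Q,M-2\operatorname{diag}M\rangle=\langle Q-2\operatorname{diag}Q,M\rangle,$$
where $Q\succeq0$ has trace one. It then suffices to find, for each $Q$, a unit vector $\xi\in V$ with $\xi^\top Q\xi\le2\xi^\top(\operatorname{diag}Q)\xi$.

By compactness we may assume $Q\succ0$. The positive definite matrix $(\operatorname{diag}Q)^{-1/2}Q(\operatorname{diag}Q)^{-1/2}$ has trace $N'$, so at least $N'/2$ of its eigenvalues are at most 2. The desired inequality therefore holds on a subspace of dimension at least $N'/2$. This subspace meets $V$ nontrivially, which proves the claim.

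A semidefinite program solved to accuracy $1/N$ now gives $M\succeq0$ of trace one, with range in $V$ and $M\preceq2\operatorname{diag}M+I/N$. Write $M=\sum_r\xi_r\xi_r^\top$ with nonzero $\xi_r\in V$. Let $a_r^\pm>0$ be the largest numbers such that $z\pm a_r^\pm\xi_r\in[-1,1]^N$.

Choose $r$ with probability proportional to $1/(a_r^+a_r^-)$. Then move by $\Delta=\pm a_r^\pm\xi_r$ with probabilities $a_r^\mp/(a_r^++a_r^-)$. Conditionally on the past, $\Delta$ has mean zero and covariance proportional to $M$. Hence
$$\mathbb E\Delta\Delta^\top\preceq2\operatorname{diag}(\mathbb E\Delta\Delta^\top)+\frac{\mathbb E|\Delta|^2}N I .$$

Each move reduces $N'$, so the process reaches some $\zeta\in\{\pm1\}^N$ within $N$ moves. Summing over the orthogonal increments gives $\mathbb E\zeta\zeta^\top\preceq2I+I$.

The sum $\sum_tz_tv_{tj}$ stays zero while $j$ is protected. Afterwards at most four of its terms change, each by at most 2. ∎

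**Lemma A.4.** Let $\mathbf W'$ be a budget-satisfying design with design effect at most $\lambda\ge1$. Keep each assignment $(i,j)$ independently with a fixed probability $\phi_{ij}$. The resulting design $\mathbf W$ is budget-satisfying and has design effect at most $\lambda$.

*Proof.* Deletions do not increase spending. Put $S_i=\langle\mathbf a_i,\mathbf w_i\rangle$. The $S_i$ are independent given $\mathbf W'$, and $\mathbb E[S_i\mid\mathbf W']=\sum_ja_{ij}\phi_{ij}w'_{ij}$. The law of total variance therefore gives
$$\operatorname{Var}\sum_iS_i\le\lambda\sum_i\operatorname{Var}\mathbb E[S_i\mid\mathbf W']+\sum_i\mathbb E\operatorname{Var}(S_i\mid\mathbf W')\le\lambda\sum_i\operatorname{Var}S_i .\qquad∎$$

We can now prove the theorem.

*Construction.* If $\delta_j=1$, put $y_{ij}=0$. Otherwise choose a dyadic rational $y_{ij}$ between $(1-\delta_j)x_{ij}$ and $(1-\delta_j+1/k_j)x_{ij}$. Then $\mathbf Y\le\mathbf X$ entrywise. A positive entry needs only $O(\log(k_j/x_{ij}))$ binary digits. Let $L$ be the largest number of digits used, and set $\mathbf Y^L=\mathbf Y$.

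Take $R=\lceil\log_{3/2}(10/\varepsilon)\rceil$. Then $q=(2/3)^R\le\varepsilon/10$, and
$$R\le6.7+5\ln\varepsilon^{-1/2}\le7\varepsilon^{-1/2}.$$
For $\ell=L,\dots,1$, run a fresh $(\varepsilon,R)$-cascade on the vectors of Definition 3.3, and call its output $\sigma$. Apply Lemma A.3 to the vectors with $\sigma_t=0$, and extend its output $\zeta$ by zero. Round the level with the signs $\sigma'=\sigma+\zeta$. All these steps take polynomial time.

*Budgets.* At every level,
$$\Big\|\sum_t\sigma'_tv_t\Big\|_\infty\le12R+160\varepsilon^{-1/2}+8\le252\varepsilon^{-1/2}.$$
If $\delta_j=1$, buyer $j$ receives nothing. Otherwise, (1) and $\sum_\ell2^{-\ell}\le1$ show that the spending of buyer $j$ under $\mathbf Y^0$, divided by $h_j$, is at most
$$(1-\delta_j+1/k_j)k_j+252\varepsilon^{-1/2}=k_j+1-4\varepsilon^{-1/2}\le k_j .$$

*Design effect.* Condition on the levels above $\ell$. We have $\mathbb E\sigma=0$ and $\mathbb E[\zeta\mid\sigma]=0$. Lemmas A.2 and A.3 give
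$$\mathbb E\langle\alpha,\sigma'\rangle^2\le(1-q+0.4\varepsilon+3q)|\alpha|^2\le(1+\varepsilon)(1-q)|\alpha|^2 .$$
For the block $J_i$ of item $i$, Lemma A.2(b) gives
$$\mathbb E\Big(\sum_{t\in J_i}\alpha_t\sigma'_t\Big)^2\ge\mathbb E\Big(\sum_{t\in J_i}\alpha_t\sigma_t\Big)^2=(1-q)\sum_{t\in J_i}\alpha_t^2 .$$
Take $\alpha_t=2^{-\ell}\langle\mathbf A,\mathbf G_t\rangle$ and combine the two inequalities. This yields
$$\mathbb E\langle\mathbf A,\boldsymbol\Delta^\ell\rangle^2\le(1+\varepsilon)\sum_i\mathbb E\langle\mathbf a_i,\boldsymbol\Delta^\ell_i\rangle^2 .\tag{5}$$
The $\boldsymbol\Delta^\ell$ are martingale differences, so $\mathbb E\mathbf Y^0=\mathbf Y$. Summing (5) over $\ell$ shows that $\mathbf Y^0$ has design effect at most $1+\varepsilon$.

*Marginals and bias.* Apply Lemma A.4 to $\mathbf Y^0$, with $\phi_{ij}=(1-\delta_j)x_{ij}/y_{ij}$ wherever $y_{ij}>0$. The resulting design has marginals $(1-\delta_j)x_{ij}$, so its bias is $-\sum_j\delta_j\tau_j$. By (3), $\delta_j|\tau_j|\le256\kappa\varepsilon^{-1/2}$. Sum over $j$ and use $nm_*\le2m$. ∎

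### A.3 Proof of Theorem 4.3

By (2), it suffices to bound $\Gamma$ from below.

*Part (a).* Take one buyer with budget $k+1/2$ and $2k$ items of unit cost. Let $\mathbf W^1$ allocate the first $k$ items and $\mathbf W^0$ the last $k$. Put $x_{i1}=(2k+1)/(4k)$. Every budget-satisfying design has $\sum_ip_{i1}\le k$, so
$$\Gamma\ge\frac12\Big(2k-\frac{4k^2}{2k+1}\Big)=\frac k{2k+1}\ge\frac13 .$$
Here $m=m_*=2k$, which proves (a). It also proves (b) when $\varepsilon>1/8$.

*An instance with a narrow cut.* Let $N\le4k$ be a positive multiple of 4. Take four buyers with budget $k$ and unit costs. Buyers 1 and 2 form the left side, and buyers 3 and 4 form the right side.

Each item has a *type*, which is a pair of buyers. There are $2k-N/2$ items of each of the types $\{1,2\}$ and $\{3,4\}$. There are $N/2$ items of each of the *crossing* types $\{1,3\}$ and $\{2,4\}$.

Let $\mathbf W^1$ split each type equally between its two buyers, and let $\mathbf W^0$ give each item to the other buyer of its type. Both allocations give every buyer exactly $k$ items. Put $\mathbf X=(\mathbf W^0+\mathbf W^1)/2$. Then $m=4k$ and $m_*=2k$.

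Call an item *unused* if it goes to neither buyer of its type, and let $Z$ count the unused items. For a crossing item $i$, let $\chi_i$ be $+1$ if it goes to its left buyer, $-1$ if it goes to its right buyer, and 0 if it is unused. Put $S=\sum_i\chi_i$.

Let $N_+$ count the items with $\chi_i=1$. Let $Z_{12}$ and $Z_c$ count the unused items of type $\{1,2\}$ and of crossing type. The two left budgets give
$$(2k-N/2-Z_{12})+N_+\le2k .$$
Hence $S=2N_+-N+Z_c\le2Z_{12}+Z_c\le2Z$. By symmetry, $|S|\le2Z$.

The variable $Z$ is a sum of indicators, each of which is an affine function of one row of $\mathbf W$. If the design effect is at most 2, then $\operatorname{Var}Z\le2\mathbb EZ$. Consequently
$$\mathbb ES^2\le4(\mathbb EZ)^2+8\,\mathbb EZ .\tag{6}$$

*Part (b) for $\varepsilon\le1/8$.* Take $N=4\lfloor1/(8\varepsilon)\rfloor$. Then $N\ge4$ and $1/(4\varepsilon)\le N\le1/(2\varepsilon)\le k/2$.

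Let $C$ be the covariance matrix of $\chi$. The matrix $H=(1+\varepsilon)\operatorname{diag}C-C$ is positive semidefinite and has trace $\varepsilon\operatorname{tr}C$. Thus $\mathbf 1^\top H\mathbf 1\le N\varepsilon\operatorname{tr}C$, and
$$\operatorname{Var}S\ge(1+\varepsilon-N\varepsilon)\operatorname{tr}C\ge\tfrac12\operatorname{tr}C .$$
If $p$ and $p'$ are the marginals of a crossing item at its two buyers, then
$$C_{ii}=p+p'-(p-p')^2\ge1-2\big(|p-\tfrac12|+|p'-\tfrac12|\big).$$
On this instance $\Gamma=\sum_{d_{ij}\ne0}|p_{ij}-\frac12|$. Therefore $\operatorname{tr}C\ge N-2\Gamma$ and $\mathbb EZ\le\Gamma$. Combining these bounds with (6) gives
$$N\le8\Gamma^2+18\Gamma .$$
If $\Gamma<\sqrt N/10$, the right side is less than $0.08N+1.8\sqrt N\le0.98N$, a contradiction. Hence $\Gamma\ge1/(20\sqrt\varepsilon)$. Dividing by $m=2m_*$ proves (b).

Finally, take disjoint copies of either instance. Restricting a design to one copy preserves the budget constraints and the bound on the design effect. Both $\Gamma$ and $m$ add over the copies, so the same bounds hold with arbitrarily many buyers. ∎

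### A.4 Proof of Proposition 4.5

In Example 3.2 and in the four-buyer instance above, each item $i$ has exactly two buyers $j,j'$ with $d_{ij},d_{ij'}\ne0$. For a crossing item, let $j$ be the left one. Put
$$\xi_i=\frac12\Big(\frac{w_{ij}}{p_{ij}}-\frac{w_{ij'}}{p_{ij'}}\Big).$$
Given $\alpha$, choose utilities with $d_{ij}u_{ij}=\alpha_i/2$ and $d_{ij'}u_{ij'}=-\alpha_i/2$. Then $\tau=0$, $\bar\tau=\langle\alpha,\xi\rangle$ and $F(\mathbf X)=|\alpha|^2$. So excess at most $\gamma$ implies
$$\mathbb E\xi\xi^\top\preceq(1+\gamma)I.\tag{7}$$
In particular,
$$1+\gamma\ge\mathbb E\xi_i^2=\frac14\Big(\frac1{p_{ij}}+\frac1{p_{ij'}}\Big)\ge\frac1{p_{ij}+p_{ij'}} .$$
Thus every item is unused with probability at most $\gamma$.

*Part (a).* Section A.1 shows that the expected number of unused items is at least $\sqrt k/2$. Hence $2k\gamma\ge\sqrt k/2$.

*Part (b).* Use the four-buyer instance with $N=4\lceil k^{2/3}/4\rceil$, so that $k^{2/3}\le N\le2k^{2/3}$. Suppose that $\gamma\le k^{-2/3}/500$. Then $\mathbb EZ\le4k\gamma\le k^{1/3}/125$. Since $k^{1/3}\ge2$, inequality (6) gives $\mathbb ES^2\le N/16$.

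Restrict $\xi$ to the crossing items. Each of them has $\mathbb E\chi_i\xi_i=1$. Let $\Pi$ be the orthogonal projection onto the all-ones vector of $\mathbb R^N$. We have $|\Pi\chi|^2=S^2/N$ and $|(I-\Pi)\chi|^2\le N$. By Cauchy–Schwarz and (7),
$$\begin{aligned}N&=\mathbb E\langle\Pi\chi,\Pi\xi\rangle+\mathbb E\langle(I-\Pi)\chi,(I-\Pi)\xi\rangle\\&\le\sqrt{1+\gamma}\,\Big(\frac14+\sqrt{N(N-1)}\Big)\le\Big(1+\frac\gamma2\Big)\Big(N-\frac14\Big).\end{aligned}$$
This forces $\gamma N\ge1/2$. But $\gamma N\le1/250$, a contradiction. ∎

### A.5 Proof of Theorem 5.2

The whole input of the cascade at level $\ell$ is determined by the instance and the cascades at levels above $\ell$. We may therefore analyze the algorithm level by level and apply Lemma A.2 conditionally. Put $q_\ell=(2/3)^{R_\ell}\le\eta^24^{-\ell}$.

Write
$$\mathbf Y^{\ell-1}=\mathbf Y^\ell+\boldsymbol\Delta^\ell-\boldsymbol\Lambda^\ell .$$
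Here $\boldsymbol\Delta^\ell=2^{-\ell}\sum_t\sigma_t\mathbf G_t$ has conditional mean zero. The matrix $\boldsymbol\Lambda^\ell$ equals $2^{-\ell}$ on the groups with $\sigma_t=0$ and is zero elsewhere.

The argument after Definition 3.3 still shows that $\mathbf Y^{\ell-1}$ is an experiment matrix with entries in $2^{-\ell+1}\mathbb Z$. So $\mathbf W'=\mathbf Y^0$ is an allocation. Entrywise,
$$0\le\boldsymbol\Lambda^\ell\le\mathbf Y^\ell,\qquad \mathbb E\boldsymbol\Lambda^\ell\le q_\ell\,\mathbb E\mathbf Y^\ell\le q_\ell\mathbf Y .\tag{8}$$

*Budgets.* We have $R_\ell\le1+3.42\,\ell+4.94\ln(40m/\varepsilon)$. Using $\sum_{\ell\ge1}\ell2^{-\ell}=2$ and $\ln(1/\varepsilon)\le2(\varepsilon^{-1/2}-1)$, we obtain
$$\sum_{\ell\ge1}2^{-\ell}\big(12R_\ell+160\varepsilon^{-1/2}\big)\le474\varepsilon^{-1/2}+60\ln m .$$
If $\delta_j<1$, the matrix $\mathbf Y$ leaves at least $(480\varepsilon^{-1/2}+60\ln m-2)h_j$ of budget $j$ unspent. Subtracting $\boldsymbol\Lambda^\ell$ only lowers spending, so (1) shows that the budget holds. If $\delta_j=1$, the buyer receives nothing.

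*Marginals.* By (8), $(1-\eta^2)y_{ij}\le p'_{ij}\le y_{ij}$. Since $\eta^2\le1/k_j$ and $y_{ij}\le x_{ij}$, it follows that $p'_{ij}\ge(1-\delta_j)x_{ij}$. Step 3 is thus well defined and gives the stated marginals.

To compute $p'_{ij}$, note that a single entry evolves as a Markov chain. If it is an odd multiple of $2^{-\ell}$ at level $\ell$, it rises by $2^{-\ell}$ with probability $(1-q_\ell)/2$ and falls by $2^{-\ell}$ otherwise. If it is an even multiple, it does not move.

After level $\ell$, the entry is a multiple of $2^{-\ell+1}$ at distance less than $2^{-\ell+1}$ from $y_{ij}$. It has at most two possible values, so a two-state recursion computes $p'_{ij}$ when the item arrives. Each positive entry needs $O(\log(k_j/x_{ij}))$ digits, so the running time is polynomial.

*Design effect.* Fix $\mathbf A$, and put
$$S_i=\langle\mathbf a_i,\mathbf w_i'\rangle,\qquad M_i=\sum_\ell\langle\mathbf a_i,\boldsymbol\Delta_i^\ell\rangle,\qquad L_i=\sum_\ell\langle\mathbf a_i,\boldsymbol\Lambda_i^\ell\rangle,\qquad V=\sum_i\operatorname{Var}S_i .$$
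Then $S_i$ differs from $M_i-L_i$ by a constant, and $\mathbb EM_i=0$. Since $0.4\varepsilon\le(1-q_\ell)\varepsilon/2$, parts (b) and (c) of Lemma A.2 give, as in (5),
$$\Big\|\sum_iM_i\Big\|_2^2\le\Big(1+\frac\varepsilon2\Big)\sum_i\|M_i\|_2^2 .\tag{9}$$

The rows of $\boldsymbol\Lambda^\ell$ have sums at most 1. By Cauchy–Schwarz and (8),
$$\mathbb E\langle\mathbf a_i,\boldsymbol\Lambda_i^\ell\rangle^2\le q_\ell\sum_ja_{ij}^2y_{ij}.$$
Since $\sum_\ell\sqrt{q_\ell}\le\eta$, we get $\|L_i\|_2^2\le\eta^2\sum_ja_{ij}^2y_{ij}$.

Next, $y_{ij}\le(1-1/k_j)x_{ij}\le(1-1/m)x_{ij}$ whenever $y_{ij}>0$. So $\sum_jp'_{ij}\le1-1/m$, and Cauchy–Schwarz gives
$$\operatorname{Var}S_i\ge\Big(1-\sum_jp'_{ij}\Big)\sum_ja_{ij}^2p'_{ij}\ge\frac1{2m}\sum_ja_{ij}^2y_{ij}.$$
It follows that
$$\sum_i\|L_i\|_2\le\eta\sqrt{2m}\sum_i\sqrt{\operatorname{Var}S_i}\le\sqrt2\,\eta m\sqrt V\le0.04\,\varepsilon\sqrt V .$$
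Also $\|M_i\|_2\le\sqrt{\operatorname{Var}S_i}+\|L_i\|_2$, so $(\sum_i\|M_i\|_2^2)^{1/2}\le(1+0.04\varepsilon)\sqrt V$. Combining this with (9),
$$\Big(\operatorname{Var}\sum_iS_i\Big)^{1/2}\le\Big[\Big(1+\frac\varepsilon4\Big)(1+0.04\varepsilon)+0.04\varepsilon\Big]\sqrt V\le(1+0.34\varepsilon)\sqrt V .$$
Since $(1+0.34\varepsilon)^2\le1+\varepsilon$, the design $\mathbf W'$ has design effect at most $1+\varepsilon$. Lemma A.4 carries this bound through Step 3.

*Bias.* The bias is $-\sum_j\delta_j\tau_j$. The stated bound follows from (3) and $nm_*\le2m$. ∎
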